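# Minimax Learning from Incomplete Rankings under an Arbitrary Observation Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Preferences are often observed as rankings of small subsets of a large catalog. Sibony, Clémençon and Jakubowicz (2015) showed that the observable marginals of any ranking model can be learned from $N$ such rankings with error at most $C_1/N+C_2\rho^{2N}$. We strengthen this theorem in three ways, each valid for every distribution of the observed subsets. For rankings of bounded length, an explicit formula gives the minimax risk at every sample size, up to a logarithmic factor. One estimator, which does not know the distribution of the subsets, attains the minimax risk with no logarithmic loss. Finally, for rankings of any length, we determine the best possible constant $C_1$ within a factor 15.

## 1. Introduction

A user of a recommender system or a search engine compares only the few items shown to her. The preferences of a population are described by a probability distribution $p$ on the set $\mathfrak S_n$ of rankings of $[n]=\{1,\dots,n\}$, called a *ranking model*. The data are *incomplete rankings*, that is, orderings of subsets drawn from some distribution $\nu$. This distribution is usually unknown and far from uniform.

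The effect of the design on optimal accuracy has mostly been studied under structural assumptions, such as the Plackett-Luce model (Hajek et al., 2014), parametric models of pairwise comparisons (Shah et al., 2016) or stochastic transitivity (Pananjady et al., 2017). For unrestricted $p$, kernel methods were proposed by Kondor & Barbosa (2010) and Sun et al. (2012). Sibony et al. (2015) then built a weighted least squares (WLS) estimator on the multiresolution analysis (MRA) of Clémençon et al. (2014), a framework developed further in Sibony et al. (2016). Theorem 4 of Sibony et al. (2015) bounds its mean squared error by

$$C_1/N+C_2\rho^{2N},\tag{1}$$

where $C_1,C_2$ depend on $(p,\nu)$ and $\rho<1$ depends on $\nu$. No lower bound accompanies these constants. Moreover, the rate $1/N$ does not describe the common situation in which most observable subsets have never been seen.

The purpose of this paper is to obtain guarantees that are optimal for each $\nu$ separately. Section 2 states the problem. Section 3 assigns to every item a *resolution* $r_i$, computed from $\nu$ and $N$. Section 4 contains the main results. With $K$ the largest length of a ranking, they are as follows.

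- The minimax risk is $\sum_i r_i/N$, up to constants depending on $K$ and one logarithmic factor (Theorem 1).
- A single estimator is minimax for all $n$, $N$ and $\nu$, up to a constant depending only on $K$ (Theorem 2).
- The best constant $C_1$ valid for all $p$ lies between $\kappa(\nu)/15$ and $\kappa(\nu)$, for an explicit $\kappa(\nu)$ and every $K$ (Theorem 3).

Section 5 discusses computation. The three longest proofs are given in full in the Supplementary Material, after the references.

**Notations.** Functions on a finite set carry the Euclidean inner product and norm, and $\delta_x$ is the Dirac function at $x$. Two probability distributions are at squared distance at most 2. The letters $c,C$ denote positive absolute constants, and $c_K,C_K$ constants depending only on $K$. Their values may change from line to line.

## 2. Problem Statement

**Probabilistic model.** Let $\mathcal S$ be the set of probability distributions on $\mathfrak S_n$. For $A\subset[n]$ with $|A|\ge2$, let $\Gamma(A)$ be the set of rankings of $A$, and $\sigma_{|A}$ the ranking induced by $\sigma\in\mathfrak S_n$. The marginal of $q:\mathfrak S_n\to\mathbb R$ on $A$ is

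$$M_Aq(\pi)=\sum_{\sigma:\ \sigma_{|A}=\pi}q(\sigma),\qquad \pi\in\Gamma(A).$$

We write $P_A=M_Ap$. The data are $N\ge1$ i.i.d. pairs $(\mathbf A_\ell,\Pi_\ell)$, where $\mathbf A_\ell\sim\nu$, and $\Pi_\ell\sim P_A$ given $\mathbf A_\ell=A$. Let $\mathcal A$ be the support of $\nu$ and $K=\max_{A\in\mathcal A}|A|$. Set

$$w_A=N\nu(A),\qquad N_A=|\{\ell:\mathbf A_\ell=A\}|,\qquad \mu(B)=\sum_{A\supset B}\nu(A),\qquad \mu_i=\mu(\{i\}).$$

Note that $2\le\sum_i\mu_i\le K$.

**Statistical framework.** The design and its empirical version define two pseudometrics,

$$d(q,q')^2=\sum_A w_A\|M_A(q-q')\|^2,\qquad \widehat d(q,q')^2=\sum_A N_A\|M_A(q-q')\|^2 .$$

**Definition 1 (Minimax risk).** The error of an estimator $\widehat q$ and the minimax risk of $\nu$ are

$$\mathcal E(\widehat q)=\sum_A\nu(A)\,\mathbb E\|M_A\widehat q-P_A\|^2=\frac{\mathbb E\,d(\widehat q,p)^2}{N},\qquad \mathcal R_N(\nu)=\inf_{\widehat q}\sup_{p\in\mathcal S}\mathcal E(\widehat q).$$

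The error $\mathcal E$ is the one bounded in (1). The infimum includes estimators that take negative values and estimators that know $\nu$. The three estimators of Section 4 are probability distributions and use only the data.

## 3. Multiscale Analysis of the Design

**Definition 2 (Resolution of an item).** For $i\in[n]$ and $t\ge1$, let $s_i(t)=\sum_{A\ni i}\min(1,w_A/t)$. Define

$$r_i=\max_{t\ge1}\min(t,s_i(t)),\qquad D=\sum_i r_i,\qquad \underline D=\max_{t\ge1}\sum_i\min(t,s_i(t)).$$

Informally, $r_i$ is the number of classes of users whose opinions on item $i$ the data can separate. The function $s_i$ is continuous and nonincreasing. If $s_i(1)<1$, then $r_i=s_i(1)=N\mu_i$. Otherwise $r_i\ge1$ and $s_i(r_i)=r_i$.

**Proposition 1.**

1. *$r_i\le\min(N\mu_i,\sqrt{N\mu_i})$ and $\min(1,r_i)=\min(1,N\mu_i)$.*
2. *$2\le\sum_i\min(1,r_i)\le\underline D$, and $t\,|\{i:r_i\ge t\}|\le\underline D$ for all $t>0$.*
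3. *$\underline D\le D\le\frac43\,\underline D\,\log\big(e\min(n,KN/D)\big)$.*

*Proof.* Claim 1 follows from the two cases above and $s_i(t)\le N\mu_i/t$.

The first part of claim 2 follows from $\min(1,N\mu_i)\ge\mu_i$ and from taking $t=1$ in $\underline D$. It implies the second part for $t<1$. For $t\ge1$, note that $r_i\ge t$ implies $s_i(t)\ge t$.

Clearly $\underline D\le D$. By claim 2 the $m$-th largest $r_i$ is at most $\underline D/m$, so $D\le\underline D\log(en)$. For $T\ge1$, claims 1 and 2 and the inequality $(r-T)_+\le r^2/(4T)$ give

$$D=\sum_i\min(1,r_i)+\int_1^T|\{i:r_i\ge t\}|\,dt+\sum_i(r_i-T)_+\le\underline D\log(eT)+\frac{KN}{4T}.$$

Take $T=KN/D$, which is at least 1. □

**Multiscale structure.** Attach each $A\in\mathcal A$ to one of its items of smallest resolution, and call this resolution $r_A$. The set $A$ is *rare* if $r_A<1$, *heavy* if $w_A\ge r_A\ge1$, and *light* otherwise. Two facts follow from the definition of $r_i$.

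- If $r_i<1$, the sets attached to $i$ satisfy $\sum w_A\le r_i$.
- If $r_i\ge1$, at most $r_i$ heavy sets are attached to $i$, and the light sets attached to $i$ satisfy $\sum w_A\le r_i^2$.

For $j\ge0$, let $\mathcal A_j$ consist of the light sets with $2^j\le r_A<2^{j+1}$. They are contained in $V_j=\{i:r_i\ge2^j\}$. With $n_j=|V_j|$ and $W_j=\sum_{A\in\mathcal A_j}w_A$, we have

$$W_j\le4^{j+1}n_j,\qquad 2^jn_j\le\underline D,\qquad \sum_{j\ge0}2^jn_j\le2D.\tag{2}$$

The next result compares $d$ and $\widehat d$ uniformly on $\mathcal S$. Its error is of order $\underline D$ rather than $D$, which is what removes the logarithm in Theorem 2.

**Proposition 2.** *There is a random variable $Z\ge0$, a function of $\mathbf A_1,\dots,\mathbf A_N$, such that $\mathbb EZ\le C\underline D\log K$ and, on $\mathcal S\times\mathcal S$,*

$$d\le11\,\widehat d+\sqrt Z\qquad\text{and}\qquad\widehat d\le11\,d+\sqrt Z .$$

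*Sketch of proof.* On $\mathcal A_j$ we replace two ranking models by finite samples of permutations. A large sample handles small differences of marginals, and a small sample handles large ones. The resulting error is of order $n_j2^{4j/5}$ up to a logarithm, and is summable by (2). The complete proof is in Supplement A. □

## 4. Minimax Estimation

**Definition 3 (Least squares ranking model).** Let $\mathcal L(q)=\sum_\ell\|M_{\mathbf A_\ell}q-\delta_{\Pi_\ell}\|^2$. We denote by $\widehat p^{\,LS}$ a minimizer of $\mathcal L$ over $\mathcal S$.

Write $\xi_\ell=\delta_{\Pi_\ell}-P_{\mathbf A_\ell}$. Given the subsets, these vectors are independent and centered, with $\mathbb E\|\xi_\ell\|^2\le1$.

**Proposition 3.** *For every $p\in\mathcal S$, $\mathcal E(\widehat p^{\,LS})\le C(\log K)\,D/N$.*

*Proof.* Let $\Delta_A=M_A(\widehat p^{\,LS}-p)$. Optimality over the convex set $\mathcal S$ gives

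$$\widehat d(\widehat p^{\,LS},p)^2\le\sum_\ell\langle\xi_\ell,\Delta_{\mathbf A_\ell}\rangle.\tag{3}$$

An observed rare or heavy set $A$ contributes to the right side at most

$$\frac{N_A}2\|\Delta_A\|^2+\frac1{2N_A}\Big\|\sum_{\ell:\mathbf A_\ell=A}\xi_\ell\Big\|^2 .$$

The first term is absorbed by the left side. The second has expectation at most $\mathbb P(N_A>0)\le\min(1,w_A)$. These bounds sum to at most $D$ over the rare and heavy sets.

Now fix $j$, condition on the subsets, and suppose that $I_j=\{\ell:\mathbf A_\ell\in\mathcal A_j\}$ is nonempty. Up to a centered term, $I_j$ contributes at most $\max_\sigma\sum_{\ell\in I_j}\xi_\ell(\sigma_{|\mathbf A_\ell})$ to (3). By Hoeffding's lemma, this centered process has sub-Gaussian increments for the pseudometric

$$\varrho(\sigma,\sigma')^2=|\{\ell\in I_j:\sigma_{|\mathbf A_\ell}\ne\sigma'_{|\mathbf A_\ell}\}|\le K^2|I_j|\;Q(\sigma\text{ and }\sigma'\text{ disagree}).$$

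Here $Q$ is the law of a uniform pair in $\mathbf A_\ell$, with $\ell$ uniform in $I_j$.

As classifiers of the pairs of $V_j$, linear orders have VC dimension less than $n_j$ (see Ailon, 2012). Indeed, any $n_j$ pairs contain a cycle, which no order orients cyclically. By Haussler (1995), a class of VC dimension $v$ is covered by $e(v+1)(2e/\eta)^v$ balls of radius $\eta\le1$ in $L^1(Q)$. The $\varrho$-entropy at radius $\eta\sqrt{|I_j|}$ is therefore at most $Cn_j\log(2K/\eta)$. Dudley's entropy integral bounds the expected maximum by $C\sqrt{n_j|I_j|\log K}$.

Since $\mathbb E|I_j|=W_j$, Jensen's inequality and (2) yield $\mathbb E\,\widehat d(\widehat p^{\,LS},p)^2\le CD\sqrt{\log K}$. Proposition 2 concludes the proof. □

**Proposition 4.** *For all $n$, $N$ and $\nu$, $\ N\mathcal R_N(\nu)\ge 448^{-K}\,\underline D/(64K^2)$.*

*Sketch of proof.* We take a random mixture of classes of users and reveal the parameters of all items but one. The remaining problem is linear. Its Bayes risk is bounded below by the effective rank of a random matrix with independent columns. The complete proof is in Supplement B. □

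Propositions 1, 3 and 4 together give the first main result.

**Theorem 1 (Rate of every design).** *For all $n$, $N$ and $\nu$, with $\varepsilon=D/N$,*

$$\frac{c_K\,\varepsilon}{\log\big(e\min(n,K/\varepsilon)\big)}\le\mathcal R_N(\nu)\le\sup_{p\in\mathcal S}\mathcal E(\widehat p^{\,LS})\le C(\log K)\,\varepsilon .$$

**Example 1.** Let $\nu$ be uniform on a family $\mathcal A$ in which every item belongs to the same number $g$ of sets. Then all the $r_i$ equal $\min(g,\sqrt{N\mu_1},N\mu_1)$, so $\underline D=D$ and Proposition 4 loses no logarithm. Up to constants depending on $K$, and whatever the geometry of $\mathcal A$,

$$\mathcal R_N(\nu)\asymp\min\Big(1,\ \sqrt{n/N},\ |\mathcal A|/N\Big).$$

**Example 2.** Let $\beta=\sum_i\min(\mu_i,1/N)$. Proposition 1 and the Cauchy-Schwarz inequality give $\beta\le\underline D/N\le D/N\le\sqrt{K\beta}$. Along any sequence of problems with bounded $K$, consistent learning is thus possible exactly when $\beta\to0$. This condition involves only the frequencies of the items.

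**Remark 1.** The WLS estimator does not attain these rates. Let $\nu$ be uniform on pairs, $p$ a Dirac function and $N=\lfloor n(n-1)/4\rfloor$. Each pair is unobserved with probability at least $1/2$, and WLS then predicts $(1/2,1/2)$. Its error is at least $1/4$, whereas $\mathcal R_N(\nu)\asymp n^{-1/2}$.

**Remark 2.** The rate $\sqrt{n/N}$ is familiar from max-norm matrix completion. There Cai & Zhou (2016) obtain a matching lower bound from low-rank matrices, for sampling close to uniform. Revealing all latent factors but one is a device used by Xi et al. (2024) for entrywise lower bounds. Proposition 4 needs no condition on the design and covers interactions of any order.

To remove the logarithmic loss, we fit the model on a net adapted to the observed subsets. Nets calibrated by local entropy go back to Le Cam (1973) and Birgé (1983), and local entropy characterizes minimax rates over convex sets when the metric is known (Neykov, 2023). The difficulty here is that $d$ is unknown, and most of its terms may be absent from the data.

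**Definition 4 (Net ranking model).** Call $\epsilon\in\{1,2,4,\dots\}$ *admissible* if, for every $\rho\ge\epsilon$, each subset of $\mathcal S$ whose pairwise $\widehat d$-distances lie in $(\rho,4\rho]$ has at most $e^{\epsilon^2}$ elements. Let $\widehat\epsilon$ be the smallest admissible value. Let $\mathcal G\subset\mathcal S$ be a maximal set with pairwise $\widehat d$-distances greater than $\widehat\epsilon$, chosen from the observed subsets alone. We denote by $\widehat p^{\,net}$ a minimizer of $\mathcal L$ over $\mathcal G$.

Since $\mathcal S$ is compact, $\widehat\epsilon$ exists and $\mathcal G$ is finite.

**Theorem 2 (Optimality for every design).** *For all $n$, $N$ and $\nu$,*

$$\sup_{p\in\mathcal S}\mathcal E(\widehat p^{\,net})\le C_K\,\mathcal R_N(\nu).$$

*Proof.* **Step 1: the empirical error is of order $\widehat\epsilon$.** Condition on the subsets. By admissibility, a $\widehat d$-ball of $\mathcal S$ of radius $2\rho\ge2\widehat\epsilon$ is covered by at most $e^{\widehat\epsilon^2}$ balls of radius $\rho$. A ball of radius $2\widehat\epsilon$ contains at most $e^{\widehat\epsilon^2}$ points of $\mathcal G$. For $j\ge1$, a ball of radius $2^j\widehat\epsilon$ therefore contains at most $e^{j\widehat\epsilon^2}$ of them.

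Choose $g_0\in\mathcal G$ with $\widehat d(g_0,p)\le\widehat\epsilon$. If $g\in\mathcal G$ and $x=\widehat d(g,g_0)\ge4\widehat\epsilon$, then

$$\mathcal L(g)-\mathcal L(g_0)\ge\frac{x^2}2-2\sum_\ell\langle\xi_\ell,M_{\mathbf A_\ell}(g-g_0)\rangle .$$

The $\ell$-th summand ranges over an interval of length at most $2\|M_{\mathbf A_\ell}(g-g_0)\|$. Hoeffding's inequality gives $\mathbb P(\mathcal L(g)\le\mathcal L(g_0))\le e^{-x^2/32}$. Hence, for $j\ge3$,

$$\mathbb P\big(2^{j-1}\widehat\epsilon<\widehat d(\widehat p^{\,net},g_0)\le2^j\widehat\epsilon\big)\le\exp\big(\widehat\epsilon^{\,2}(j-4^{j-1}/32)\big).$$

As $\widehat\epsilon\ge1$, summing over $j\ge5$ bounds the conditional expectation of $\widehat d(\widehat p^{\,net},p)^2$ by $C\widehat\epsilon^{\,2}$.

**Step 2: a bound on $\widehat\epsilon$.** Let $\rho\ge\epsilon\ge2\sqrt Z$. Suppose that $q_1,\dots,q_M\in\mathcal S$, with $M\ge2$, have pairwise $\widehat d$-distances in $(\rho,4\rho]$. By Proposition 2, their $d$-distances lie in $[\rho/22,45\rho]$.

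Regard these points as fixed and consider a fresh dataset. With $u$ the uniform distribution on $\mathfrak S_n$, set

$$p_a=(1-\lambda)u+\lambda q_a,\qquad\lambda^2=\min\Big(\frac14,\ \frac{\log M}{32\,K!\,(45\rho)^2}\Big).$$

The marginals of $p_a$ on sets of $\mathcal A$ are at least $1/(2K!)$. Bounding Kullback-Leibler divergences by $\chi^2$ divergences, the laws of the dataset under $p_a$ and $p_b$ have divergence at most $2K!\,d(p_a,p_b)^2\le(\log M)/16$. Every test between the $p_a$ then has average error at least $1/4$, by Fano's inequality if $M\ge3$ and by Pinsker's if $M=2$. Consequently

$$N\mathcal R_N(\nu)\ge\frac14\Big(\frac{\lambda\rho}{44}\Big)^2\ge c\min\Big(\rho^2,\frac{\log M}{K!}\Big).$$

If also $\epsilon^2>K!\,N\mathcal R_N(\nu)/c$, this forces $\log M\le\epsilon^2$. Every dyadic $\epsilon\ge1$ meeting both conditions is thus admissible, and

$$\widehat\epsilon^{\,2}\le C\big(1+Z+K!\,N\mathcal R_N(\nu)\big).$$

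**Step 3: conclusion.** The two steps and Proposition 2 give

$$N\mathcal E(\widehat p^{\,net})\le C\big(1+\underline D\log K+K!\,N\mathcal R_N(\nu)\big).$$

By Propositions 1 and 4, $1\le\underline D\le C_KN\mathcal R_N(\nu)$. □

We finally determine the leading constant in (1), with no loss in $K$. A ranking of a set also ranks each of its subsets, and the next estimator pools this information.

**Definition 5 (Pooled ranking model).** For an observed set $A$, let $N_A^+=|\{\ell:\mathbf A_\ell\supset A\}|$, and let $\overline P_A$ be the empirical distribution of the $N_A^+$ rankings induced on $A$. We denote by $\widehat p^{\,pool}$ a minimizer of $\sum_AN_A\|M_Aq-\overline P_A\|^2$ over $q\in\mathcal S$.

**Theorem 3 (Optimal leading constant).** *Let $\kappa(\nu)=\sum_{A\in\mathcal A}\nu(A)/\mu(A)$. For all $n$, $N$, $\nu$, $p$ and $0<\eta<1$,*

$$\mathcal E(\widehat p^{\,pool})\le\frac{\kappa(\nu)}{(1-\eta)N}+2\sum_{A\in\mathcal A}\nu(A)\,e^{-\eta^2N\nu(A)/2}.\tag{4}$$

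*Moreover, for every $\nu$,*

$$\frac{\kappa(\nu)}{15}\le\liminf_{N\to\infty}N\mathcal R_N(\nu)\le\limsup_{N\to\infty}N\mathcal R_N(\nu)\le\kappa(\nu).$$

*Proof.* Projection onto a convex set is a contraction, so

$$\widehat d(\widehat p^{\,pool},p)^2\le\sum_AN_A\|\overline P_A-P_A\|^2.\tag{5}$$

Given the subsets, $\|\overline P_A-P_A\|^2$ has mean at most $1/N_A^+$. Given $N_A^+$, the count $N_A$ has mean $N_A^+\nu(A)/\mu(A)$. The right side of (5) therefore has mean at most $\kappa(\nu)$.

Outside the event $N_A<(1-\eta)w_A$ we have $\nu(A)\le N_A/((1-\eta)N)$. This event has probability at most $e^{-\eta^2w_A/2}$ by Chernoff's bound, and on it the squared error on $A$ is at most 2. This proves (4) and the upper limit. The lower limit is proved in Supplement C. □

**Example 3.** If no observable set contains another, then $\kappa(\nu)=|\mathcal A|$. If $\nu$ is uniform on a chain of $m$ sets, then $\kappa(\nu)=1+\frac12+\dots+\frac1m$. If a set of mass $\alpha$ contains all the others, then $\kappa(\nu)\le1/\alpha$, however many items it has.

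## 5. Computational Aspects

The leading term of Theorem 3 can be reached by linear algebra. Theorem 3 and equation (3) of Sibony et al. (2015) provide linear maps $X_B$ and $\phi_A$ such that

$$M_Aq=\sum_{B\subset A,\ |B|\ne1}\phi_AX_Bq,\qquad X_BM_Aq=X_Bq\quad\text{for }B\subset A.$$

Minimize the criterion of Definition 5 over signed $q$ of total mass one, with $X_Bq=0$ unless $B$ lies in an observed set. This is a linear least squares problem in at most $K!\min(N,|\mathcal A|)$ unknowns.

The true observed marginals are feasible, so (5) still holds. It bounds the squared error on every observed set by $2N$. The two identities above then bound the squared error on every $A\in\mathcal A$ by $C_KN$. Hence (4) holds for this signed estimator, with the exponentially small term multiplied by $C_KN$.

The estimators of Theorems 1 and 2 optimize over $\mathcal S$ or a net of it. We do not claim that they can be computed in polynomial time, and WLS remains much cheaper.

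## 6. Conclusion

For rankings of bounded length, one estimator is minimax up to a constant under every observation design and at every sample size. For rankings of any length, the optimal constant in front of $1/N$ is $\kappa(\nu)$ within a factor 15. Three limitations remain. The explicit formula of Theorem 1 leaves a logarithmic gap when the resolutions span many scales. The constants in Proposition 4 and Theorem 2 are exponential and factorial in $K$, respectively. Finally, we have not determined which of these finite-sample rates efficient algorithms can reach.

## Supplementary Material

### A. Proof of Proposition 2

The proof combines Maurey's sampling argument with offset symmetrization (Liang et al., 2015). Related comparisons, with losses logarithmic in $N$, appear in Srebro et al. (2010).

**Lemma 1.** *Let $\mathcal F$ be a finite class of functions $\mathcal A\to[0,b]$, and let $M$ be the number of distinct vectors $(g(\mathbf A_\ell))_{\ell\le N}$ with $g\in\mathcal F$. Then both*

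$$\max_{g\in\mathcal F}\sum_A(N_A-3w_A)g(A)\qquad\text{and}\qquad\max_{g\in\mathcal F}\sum_A(w_A-3N_A)g(A)$$

*have expectation at most $4b\,\mathbb E\log M$.*

*Proof.* Write $g_\ell=g(\mathbf A_\ell)$, and $g'_\ell$ for the values on an independent copy of the subsets. By Jensen's inequality, both expectations are at most

$$\mathbb E\max_g\sum_\ell\big[2(g_\ell-g'_\ell)-(g_\ell+g'_\ell)\big].$$

Exchanging the two copies according to independent uniform signs $\epsilon_\ell$ bounds this by $2\,\mathbb E\max_g\sum_\ell(2\epsilon_\ell-1)g_\ell$. For $\lambda=1/(2b)$,

$$\mathbb E_\epsilon\, e^{\lambda(2\epsilon_\ell-1)g_\ell}\le e^{2\lambda^2g_\ell^2-\lambda g_\ell}\le1 .$$

Given the subsets, the last maximum thus has mean at most $(\log M)/\lambda$. □

Fix $q,q'\in\mathcal S$ and put $f_A=\|M_A(q-q')\|$. None of the error terms below depends on $(q,q')$.

**Rare and heavy sets.** Let $y_A=(w_A-2N_A)_++(N_A-2w_A)_+$. Since $f_A^2\le2$,

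$$w_Af_A^2\le2N_Af_A^2+2y_A,\qquad N_Af_A^2\le2w_Af_A^2+2y_A .$$

We always have $\mathbb Ey_A\le2w_A$. Also $y_A\le|N_A-w_A|$, and $y_A=0$ unless $|N_A-w_A|\ge w_A/2$. For $w_A\ge1$, it follows that

$$\mathbb Ey_A\le\frac{8\,\mathbb E(N_A-w_A)^4}{w_A^3}\le\frac{8(w_A+3w_A^2)}{w_A^3}\le\frac{32}{w_A}.$$

Summed over the rare or heavy sets attached to $i$, these means are at most $32\min(1,r_i)$. Their total is at most $32\underline D$.

**Light sets.** Fix $j$ with $\mathcal A_j\neq\emptyset$, and set

$$t=2^j,\qquad\tau=t^{-1/5},\qquad m_1=\lceil t^{6/5}\rceil,\qquad m_2=\lceil t^{4/5}\rceil .$$

For $a=1,2$, draw $m_a$ independent permutations from $q$ and $m_a$ from $q'$. Let $f_{A,a}$ be the value of $f_A$ for the two empirical distributions, and let $e_a=|f_{A,a}-f_A|$. Denote by $\mathbb E'$ the expectation over these draws. The variable $e_a$ is at most the norm of an average of $m_a$ i.i.d. centered vectors of norm at most $2\sqrt2$. Hence $\mathbb E'e_a^2\le C/m_a$ and $\mathbb E'e_a^4\le C/m_a^2$. Define

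$$u_A=\min(f_{A,1},\tau),\qquad v_A=(f_{A,2}-\tau)_+,\qquad z_A=e_1+(e_2-\tau)_+ .$$

Since $(e_2-\tau)_+\le e_2^2/(4\tau)$, we have $\mathbb E'z_A^2\le\eta:=Ct^{-6/5}$.

On the one hand, $u_A\le f_A+e_1$ and $v_A\le f_A+(e_2-\tau)_+$. On the other hand, $f_A\le2\tau+v_A+(e_2-\tau)_+$, so

$$f_A\le\min(f_A,2\tau)+v_A+(e_2-\tau)_+\le2u_A+v_A+2z_A .$$

With $F_A=\mathbb E'[u_A^2+v_A^2]$, these inequalities give

$$F_A\le4f_A^2+2\eta,\qquad f_A^2\le9F_A+9\eta.\tag{6}$$

Extend $A\mapsto u_A^2$ and $A\mapsto v_A^2$ by zero outside $\mathcal A_j$. As the sampled permutations range over all possible values, these functions form two finite classes that do not depend on $(q,q')$. Both classes contain zero, and they are bounded by $\tau^2$ and 2 respectively.

To count their traces, join two items of $V_j$ when they lie in a common observed set of $\mathcal A_j$. A permutation acts on the observed sets only through the acyclic orientation it induces on this graph. An acyclic orientation is determined by its out-degrees: if two orientations have the same out-degrees and differ, the edges where they differ contain a directed cycle. There are therefore at most $H=\prod_{i\in V_j}(1+\deg i)$ such orientations. By concavity and (2),

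$$\mathbb E\log H\le n_j\log(1+K^2W_j/n_j)\le Cn_j\log(Kt).$$

The two classes have at most $H^{2m_1}$ and $H^{2m_2}$ traces. Let $Y_j$ be the sum of the four nonnegative maxima that Lemma 1 associates with them. Then

$$\mathbb EY_j\le C(\tau^2m_1+m_2)\,n_j\log(Kt)\le Cn_jt^{4/5}\log(Kt).$$

Taking $\mathbb E'$ gives $\sum_{\mathcal A_j}w_AF_A\le3\sum_{\mathcal A_j}N_AF_A+Y_j$. By (6),

$$\sum_{\mathcal A_j}w_Af_A^2\le108\sum_{\mathcal A_j}N_Af_A^2+Z_j,\qquad Z_j=9Y_j+54\eta\sum_{\mathcal A_j}(w_A+N_A).$$

The same holds with $w_A$ and $N_A$ exchanged. By (2),

$$\mathbb EZ_j\le Cn_jt^{4/5}\log(Kt)\le C\underline D\,2^{-j/5}\log(K2^j).$$

Take $Z=\sum_jZ_j+2\sum_{A\text{ rare or heavy}}y_A$. Since $108\le11^2$, the proposition follows. □

### B. Proof of Proposition 4

We use a form of the van Trees inequality (see Gill & Levit, 1995). Let $\lambda_a$ be the density $\frac{15}{16a}(1-x^2/a^2)^2$ on $[-a,a]$. Its variance is $a^2/7$ and its Fisher information is $10/a^2$.

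**Lemma 2.** *Let $\vartheta\in[-a,a]^m$ have i.i.d. coordinates with density $\lambda_a$. Suppose the likelihood is a polynomial in $\vartheta$ with bounded coefficients, bounded away from zero on a fixed support, with Fisher information at most a fixed matrix $J$. Let $\psi$ be an affine function of $\vartheta$ with linear part $L$. Then every estimator satisfies*

$$\mathbb E\|\widehat\psi-\psi\|^2\ge\operatorname{tr}\big(L(J+10a^{-2}I)^{-1}L^\top\big).$$

*Proof.* Let $S$ be the gradient in $\vartheta$ of the joint log-density, and let $H=J+10a^{-2}I$. Then $\mathbb ESS^\top\preceq H$, and integration by parts gives $\mathbb E(\widehat\psi-\psi)S^\top=L$. Expand $\mathbb E\|\widehat\psi-\psi-LH^{-1}S\|^2\ge0$. □

**The prior.** Fix an integer $m\ge1$. Draw $\theta_i(\omega)$, for $i\in[n]$ and $\omega\in[m]$, independently from $\lambda_{1/2}$. The ranking model $p^\theta$ is generated as follows.

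1. Draw $\omega$ uniformly in $[m]$.
2. Draw independent signs $x_i$ with means $\theta_i(\omega)$.
3. List the items with $x_i=+1$ in increasing order, followed by the others in increasing order.

Every sign pattern on $A\in\mathcal A$ has probability at least $4^{-K}$. Each $P_A^\theta(\pi)$ is thus either zero for all $\theta$ or at least $4^{-K}$ for all $\theta$.

**Reduction to one item.** We have

$$d(\widehat q,p^\theta)^2\ge\frac1K\sum_i\Lambda_i,\qquad\Lambda_i=\sum_{A\ni i}w_A\|M_A\widehat q-P_A^\theta\|^2 .$$

Fix $i$ and condition on $(\theta_u)_{u\ne i}$. The vector $(\sqrt{w_A}P_A^\theta(\pi))_{A\ni i,\,\pi\in\Gamma(A)}$ is affine in $\theta_i\in\mathbb R^m$. Let $L$ be its linear part. The Fisher information for $\theta_i$ is

$$\sum_{A\ni i}w_A\sum_{\pi:\,P^\theta_A(\pi)>0}\frac{\nabla P_A^\theta(\pi)\,\nabla P_A^\theta(\pi)^\top}{P_A^\theta(\pi)}\preceq4^KL^\top L .$$

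For $Q\succeq0$, let $\operatorname{df}(Q)=\operatorname{tr}(I-(I+Q)^{-1})$, which is increasing in $Q$. Since $40\le4^{K+1}$, Lemma 2 gives

$$\mathbb E\Lambda_i\ge4^{-K-1}\,\mathbb E\operatorname{df}(L^\top L).\tag{7}$$

**A submatrix with independent columns.** We may assume $s_i(m)>0$. Put $y_A=\min(1,w_A/m)$. Choose $k$ such that the family $\mathcal B$ of sets of $\mathcal A$ of size $k$ containing $i$ satisfies

$$s:=\sum_{A\in\mathcal B}y_A\ge s_i(m)/K .$$

For $A=\{a_1<\dots<a_k\}$, the ranking $a_2\dots a_ka_1$ occurs exactly when $x_{a_1}=-1$ and the other signs on $A$ are $+1$. Call this pattern $z_A$. The corresponding rows of $L$ form the matrix

$$X_{A,\omega}=\frac{\sqrt{w_A}}{m2^k}\,z_{A,i}\prod_{u\in A\setminus\{i\}}\big(1+z_{A,u}\theta_u(\omega)\big),\qquad A\in\mathcal B,\ \omega\in[m].$$

Its columns $X_\omega$ are i.i.d., and $\operatorname{df}(L^\top L)\ge\operatorname{df}(X^\top X)=\operatorname{df}(XX^\top)=:T$.

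For $\alpha\in\mathbb R^{\mathcal B}$, the variable $\langle\alpha,X_1\rangle$ is a multilinear polynomial of degree less than $k$ in the $\theta_u(1)$. The monomial $\prod_{u\in A\setminus\{i\}}\theta_u(1)$ arises only from row $A$. Distinct monomials are orthogonal, and each variable has variance $1/28$. With $b=112^{-K}$, this gives

$$\mathbb E\langle\alpha,X_1\rangle^2\ge\frac bm\sum_{A\in\mathcal B}y_A\alpha_A^2.\tag{8}$$

The variables are independent and symmetric, and satisfy $\mathbb E\theta^4\le\frac14\mathbb E\theta^2\le9(\mathbb E\theta^2)^2$. For such variables, Bonami's lemma states that $\mathbb Ef^4\le9^K(\mathbb Ef^2)^2$ for every multilinear $f$ of degree at most $K$ (O'Donnell, 2014, Section 9.1).

**Leaving out one column.** Let $G=(I+\sum_{\omega\ge2}X_\omega X_\omega^\top)^{-1}$ and $\zeta=X_1^\top GX_1$. By the Sherman-Morrison formula and symmetry,

$$\mathbb ET=\sum_\omega\mathbb E\,X_\omega^\top(I+XX^\top)^{-1}X_\omega=m\,\mathbb E\frac{\zeta}{1+\zeta}.$$

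Put $\bar\zeta=\mathbb E[\zeta\mid G]$ and $T'=\operatorname{tr}(I-G)$, so that $0\le T'\le T$. Write $\zeta=\sum_\alpha\langle\alpha,X_1\rangle^2$, where $\alpha$ runs over the rows of $G^{1/2}$. Since $y_A\le1$ and $G_{AA}\le1$, (8) gives

$$\bar\zeta\ge\frac bm\sum_{A\in\mathcal B}y_AG_{AA}\ge\frac bm(s-T').$$

Bonami's lemma and Minkowski's inequality give $\mathbb E[\zeta^2\mid G]\le9^K\bar\zeta^2$. By the Cauchy-Schwarz inequality,

$$\mathbb E\Big[\frac\zeta{1+\zeta}\Bigm|G\Big]\ge\frac{\bar\zeta^2}{\bar\zeta+9^K\bar\zeta^2}\ge\frac12\min(\bar\zeta,9^{-K}).$$

If $\mathbb ET\le s/4$, Markov's inequality gives $T'\le s/2$ with probability at least $1/2$. Then $\mathbb ET\ge\frac m4\min(bs/(2m),9^{-K})$. In either case,

$$\mathbb ET\ge\frac b8\min(m,s)\ge\frac b{8K}\min(m,s_i(m)).$$

The minimax risk dominates the Bayes risk, so summing (7) over $i$ yields

$$N\mathcal R_N(\nu)\ge\frac{448^{-K}}{32K^2}\sum_i\min(m,s_i(m)).$$

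For real $t\ge1$, the choice $m=\lfloor t\rfloor$ loses at most a factor 2. □

### C. Proof of the lower bound in Theorem 3

We perturb i.i.d. utilities along the top component of the Hoeffding decomposition of each order indicator. Berrett (2024) relates such decompositions to efficiency bounds for incomplete data. The additional fact needed here is that these top components keep a fixed share of the squared norm, however long the ranking is.

In $L^2([0,1]^n)$, let $E_i$ integrate out the $i$-th coordinate. These operators are commuting orthogonal projections. For $A\in\mathcal A$ and $\pi\in\Gamma(A)$, let $\mathbb 1_\pi$ indicate that the coordinates in $A$ are ordered as $\pi$. Define

$$h_\pi=\prod_{i\in A}(I-E_i)\mathbb 1_\pi,\qquad\gamma_{|A|}=\sum_{\pi\in\Gamma(A)}\|h_\pi\|_{L^2}^2 .$$

**Lemma 3.** *For every $k\ge2$, $\gamma_k\ge1/15$.*

*Proof.* Expanding the product gives $\gamma_k=\sum_{s=0}^k(-1)^sa_s$, where

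$$a_s=\sum_{B\subset A,\,|B|=s}\ \sum_\pi\Big\langle\mathbb 1_\pi,\prod_{i\in B}E_i\,\mathbb 1_\pi\Big\rangle .$$

The inner sum is the probability that the order of $k$ uniform variables is unchanged when $s$ given ones are redrawn.

We count the favorable orderings of the $k+s$ values involved. Let $s_0,\dots,s_{k-s}$ be the numbers of redrawn items in the gaps left by the other $k-s$ items. There are $(k-s)!\,s!$ orders with these numbers. For each, the old and new values can be interleaved in $\prod_g\binom{2s_g}{s_g}$ ways. Since $\sum_j\binom{2j}jx^j=(1-4x)^{-1/2}$,

$$a_s=\frac{k!}{(k+s)!}\,[x^s](1-4x)^{-(k-s+1)/2}=\frac{2^s}{s!}\prod_{j=0}^{s-1}\frac{k-s+1+2j}{k+1+j}.$$

This gives $\gamma_2=1/6$, $\gamma_3=2/15$ and $\gamma_4=23/168$.

For $k\ge5$, use the inequality $\mathbb 1\{z=0\}\ge\sum_{s\le5}(-1)^s\binom zs$, valid for integers $z\ge0$. Apply it on each joint eigenspace of $(E_i)_{i\in A}$, with $z$ the number of eigenvalues equal to 1. A partial fraction expansion then gives

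$$\gamma_k\ge\sum_{s=0}^5(-1)^sa_s=\frac1{15}+\frac16\Big(\frac3{k+1}-\frac6{k+2}+\frac{18}{k+3}-\frac{70}{k+4}+\frac{63}{k+5}\Big).$$

The bracket is nonnegative, because

$$\frac3{k+1}+\frac3{k+3}\ge\frac6{k+2},\qquad\frac{15}{k+3}\ge\frac{15}{k+4},\qquad\frac{63}{k+5}\ge\frac{55}{k+4}.\qquad\square$$

Fix $0<\eta<1$. Choose $a>0$ with $a\sum_\pi\|h_\pi\|_\infty\le\eta$, where $\pi$ runs over the rankings of all sets of $\mathcal A$. Draw the $\vartheta_\pi$ independently from $\lambda_a$. Let $p^\vartheta$ be the law of the order of a vector $U\in[0,1]^n$ with density $1+\sum_\pi\vartheta_\pi h_\pi$.

Reveal to the estimator the coordinates of $U$ in each observed set, which can only lower the Bayes risk. On a set $A'$, their density is

$$1+\sum_{A\in\mathcal A,\ A\subset A'}\ \sum_{\pi\in\Gamma(A)}\vartheta_\pi h_\pi\ge1-\eta,$$

since every other $h_\pi$ integrates to zero in a coordinate outside $A'$.

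Fix $\pi\in\Gamma(A)$ and condition on all the other parameters. Put $v=\|h_\pi\|_{L^2}^2$, which equals $\gamma_{|A|}/|A|!$ by symmetry. The Fisher information for $\vartheta_\pi$ is at most $N\mu(A)v/(1-\eta)$. The probability $P_A^\vartheta(\pi)$ is affine in $\vartheta_\pi$, with slope $\langle\mathbb 1_\pi,h_\pi\rangle=v$. By Lemma 2, every estimator satisfies

$$\mathbb E\big(M_A\widehat q(\pi)-P_A^\vartheta(\pi)\big)^2\ge\frac{v^2}{N\mu(A)v/(1-\eta)+10/a^2}.$$

Multiply by $N\nu(A)$, sum over $\pi$ and $A$, and let $N\to\infty$ and then $\eta\to0$. By Lemma 3,

$$\liminf_{N\to\infty}N\mathcal R_N(\nu)\ge\sum_{A\in\mathcal A}\gamma_{|A|}\frac{\nu(A)}{\mu(A)}\ge\frac{\kappa(\nu)}{15}.\qquad\square$$
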